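# How Many Worlds Make a Concept Undiscoverable?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paradigm of concept discovery due to Osherson, Stob and Weinstein, a scientist examines a countable model and must stabilize on a first-order definition of a target predicate. When no scientist succeeds throughout a class of models, we ask how few of the models are enough to cause the failure. For a class axiomatized in first-order logic, three always suffice. For a class axiomatized in $\mathcal L_{\omega_1\omega}$, and more generally for any analytic class, the least number is one of
$$1,\quad 2,\quad 3,\quad \aleph_0,\quad \mathfrak b,\quad \max(\mathfrak b,\mathfrak s),$$
where $\mathfrak b$ and $\mathfrak s$ are the bounding and splitting numbers. Each of these values occurs. The classification is a theorem of ZFC.

## 1 Introduction

Padoa's method shows that a concept is undefinable by producing two models. Beth's theorem says that for first-order theories the method never fails, however many other models there may be. The present paper asks whether anything similar holds when a definition must be *discovered* from data.

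The setting is that of Osherson, Stob and Weinstein [15]. Nature selects a model from a known class $\mathcal K$ and reveals its basic facts one at a time. The class is *solvable* if some scientist always stabilizes on a correct definition of a distinguished predicate. The main example of unsolvability in [15] uses infinitely many models, and all its finite subclasses are solvable. Yet we shall see that every elementary class containing that example also contains at most three models that already defeat every scientist. We are thus led to consider the least size $\mu(\mathcal K)$ of an unsolvable subclass of $\mathcal K$. We determine all the values it can take for elementary classes and for analytic ones.

The closest earlier results concern identification of isomorphism type in a countable family. Fokina, Kötzing and San Mauro [9, Corollary 3.4], working with equivalence structures, showed that learnability of a finite family reduces to learnability of pairs, and that this fails for infinite families. The characterization of Bazhenov, Fokina and San Mauro [3] extends the reduction to finite families of arbitrary structures (see [2, Lemma 2.8 and Theorem 2.9]). Cipriani, Marcone and San Mauro [8] found more liberal success criteria for which pairs suffice in every countable family. Uncountable problems have been characterized logically and topologically [13, 14, 16, 17], but we know of no determination of the sizes of their smallest unsolvable parts.

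Concept discovery differs from identification of isomorphism type in that one model may admit many correct answers. This is responsible for two of the six values. When answers exclude each other, our proof leaves only $2$, $\aleph_0$ and $\mathfrak b$ (Section 5.6). Overlapping answers bring in $3$ and $\mathfrak s$. To show that they bring in nothing else, we rely on the fact that first-order definitions can be combined by cases.

Section 2 states the theorem, and Section 3 converts solvability into a covering property. Sections 4 and 5 treat countable and uncountable values of $\mu$, respectively.

## 2 The size of an unsolvable problem

### 2.1 Paradigm

We recall the definitions of [15, Section 3]. Let $\mathcal L$ be a countable first-order language with identity, with variables $v_0,v_1,\dots$, and with a distinguished unary predicate $C$. The $C$-free formulas whose only free variable is $x$ make up $\mathcal L(x)$. We fix an enumeration $\varphi_0,\varphi_1,\dots$ of them.

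All models are countable. A formula $\varphi\in\mathcal L(x)$ is *correct in* $\mathcal S$ if $\mathcal S\models\forall x(Cx\leftrightarrow\varphi)$. A class of models *has a common definition* if one formula is correct in all its members.

A *complete assignment* to $\mathcal S$ is a map $g$ of the variables onto the domain of $\mathcal S$. The *basic* formulas are the atomic formulas and their negations, and the *diagram* of $(\mathcal S,g)$ is the set of basic formulas true in $\mathcal S$ under $g$. An *environment for $\mathcal S$ via $g$* is an $\omega$-sequence whose range is this diagram. SEQ denotes the set of finite sequences of basic formulas. A *scientist* is a function from SEQ to $\mathcal L(x)$, not necessarily computable. We lose nothing by taking scientists to be total.

(1) DEFINITION: Let $\mathcal K$ be a class of models.

(a) Scientist $\Psi$ *solves* $\mathcal K$ just in case for every $\mathcal S\in\mathcal K$ and every environment $e$ for $\mathcal S$, there is a formula correct in $\mathcal S$ that $\Psi$ conjectures on all but finitely many initial segments of $e$. If there is such a $\Psi$, then $\mathcal K$ is *solvable*.

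(b) If $\mathcal K$ is unsolvable, $\mu(\mathcal K)$ is the least cardinality of an unsolvable subclass of $\mathcal K$.

### 2.2 Classes and cardinals

$\mathcal K$ is *elementary* if it is the class $\mathrm{MOD}(T)$ of models of a first-order theory $T$. It is *analytic* if the diagrams of its members form an analytic subset of the Cantor space of all sets of basic formulas.

The set of all diagrams is Borel. So is the set of diagrams of pairs $(\mathcal S,g)$ that satisfy a given formula of $\mathcal L_{\omega_1\omega}$, since quantifiers can be replaced by countable conjunctions and disjunctions over the variables. Hence every class axiomatized by a sentence of $\mathcal L_{\omega_1\omega}$ is analytic. This remains true if the sentence involves auxiliary vocabulary that the scientist does not observe.

A set $\mathcal B\subseteq\omega^\omega$ is *bounded* if a single function eventually dominates each of its members. A set $\mathcal C\subseteq 2^\omega$ is *splitting* if on every infinite $J\subseteq\omega$ some member of $\mathcal C$ takes both values infinitely often. The least sizes of an unbounded set and of a splitting set are $\mathfrak b$ and $\mathfrak s$. Both lie between $\aleph_1$ and $2^{\aleph_0}$ (see [5]).

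### 2.3 The classification

(2) THEOREM:

(a) If $\mathcal K$ is elementary and unsolvable, then $\mu(\mathcal K)\in\{1,2,3\}$.

(b) If $\mathcal K$ is analytic and unsolvable, then $\mu(\mathcal K)\in\{1,2,3,\aleph_0,\mathfrak b,\max(\mathfrak b,\mathfrak s)\}$.

(c) All these values are attained in finite vocabularies, the first three by elementary classes and the others by $\mathcal L_{\omega_1\omega}$-axiomatizable classes.

Shelah [18] proved the consistency of $\mathfrak b<\mathfrak s$, so the six values can be distinct. The next statement is immediate from (b) and (c).

(3) COROLLARY: The following are equivalent for a cardinal $\kappa$.

(a) An $\mathcal L_{\omega_1\omega}$-axiomatizable class, in any countable vocabulary, is solvable whenever all its subclasses of size at most $\kappa$ are solvable.

(b) $\kappa\ge\max(\mathfrak b,\mathfrak s)$.

In particular, (3)a with $\kappa=\aleph_1$ is independent of ZFC. (For an independence phenomenon in statistical learning, see [4].)

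## 3 Solvability and covering

### 3.1 Safe sets

Let EX be the set of existential formulas of $\mathcal L$, and $\mathrm{EX}_k$ the set of those with free variables among $v_0,\dots,v_{k-1}$. Let $Y$ be the Cantor space of subsets of EX, with a fixed compatible metric. For a complete assignment $g$ to $\mathcal S$, put
$$\tau(\mathcal S,g)=\{\varepsilon\in\mathrm{EX}\mid \mathcal S\models\varepsilon[g]\},\qquad \tau_k(\mathcal S,g)=\tau(\mathcal S,g)\cap\mathrm{EX}_k .$$
The second set depends only on the tuple $g(v_0),\dots,g(v_{k-1})$.

For a class $\mathcal H$, let $E(\mathcal H)$ be the set of all $\tau(\mathcal S,g)$ with $\mathcal S\in\mathcal H$. Since $\tau$ is a Borel function of the diagram, $E(\mathcal H)$ is analytic if $\mathcal H$ is.

(4) DEFINITION: Let $y\in Y$, $F\subseteq Y$, $k\in\omega$, and a class $\mathcal H$ be given.

(a) A model $\mathcal U$ is a *$k$-rival* of $y$ just in case $\tau_k(\mathcal U,h)\subseteq y$ for some complete assignment $h$ to $\mathcal U$.

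(b) $\mathcal H[F,k]$ is the class of members of $\mathcal H$ that are $k$-rivals of some point of $F$.

(c) $F$ is *$\mathcal H$-safe* just in case $F$ is closed and $\mathcal H[F,k]$ has a common definition for some $k$.

Thus a $k$-rival of $\tau(\mathcal S,g)$ contains a tuple about which nothing can be verified that could not also be verified about $g(v_0),\dots,g(v_{k-1})$. The class $\mathcal H[F,k]$ can only shrink when $k$ increases or when $F$ or $\mathcal H$ shrinks. In particular, a $\mathcal K$-safe set is $\mathcal H$-safe for every $\mathcal H\subseteq\mathcal K$.

We need the locking lemma of [15, Lemma (9)], whose idea goes back to [6]. For $\sigma\subseteq\gamma$ in SEQ, let $\gamma_\sigma$ be the conjunction of $\gamma$ with the variables not occurring in $\sigma$ existentially quantified.

(5) LEMMA: If $\Psi$ solves $\{\mathcal S\}$, there are $\sigma\in\mathrm{SEQ}$ and an assignment $p$ of its variables in $\mathcal S$ such that $\mathcal S\models\bigwedge\sigma[p]$, and $\Psi(\gamma)=\Psi(\sigma)$ for every $\gamma\supseteq\sigma$ with $\mathcal S\models\gamma_\sigma[p]$.

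The next lemma adapts the "tip-off" characterization of Martin and Osherson [14] to overlapping answers.

(6) LEMMA: The following are equivalent for any class $\mathcal H$.

(a) $\mathcal H$ is solvable.

(b) $E(\mathcal H)$ is covered by countably many $\mathcal H$-safe sets.

(c) Some countable union of $\mathcal H$-safe sets contains, for each $\mathcal S\in\mathcal H$, at least one point of the form $\tau(\mathcal S,g)$.

*Proof:* Suppose $\Psi$ solves $\mathcal H$, and let $\mathcal S\in\mathcal H$ and $g$ be given. Take $\sigma,p$ from Lemma (5). Since $g$ is onto, $p=g\circ\rho$ for some $k$ and some map $\rho$ from the variables of $\sigma$ to $\{v_0,\dots,v_{k-1}\}$. Write $\psi^\rho$ for the result of substituting according to $\rho$, renaming bound variables as necessary. Let $F$ be the set of $y\in Y$ containing none of the formulas
$$(\neg\textstyle\bigwedge\sigma)^\rho,\qquad (\gamma_\sigma)^\rho\quad\text{for }\gamma\supseteq\sigma\text{ with }\Psi(\gamma)\ne\Psi(\sigma).$$
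Then $F$ is closed and contains $\tau(\mathcal S,g)$. It is determined by $\sigma$ and $\rho$, so only countably many such sets arise.

To see that $F$ is safe, let $\mathcal U\in\mathcal H[F,k]$, as witnessed by $h$. All the displayed formulas are false in $\mathcal U$ under $h$. So $h\circ\rho$ satisfies $\sigma$, and $\sigma$ extends to an environment for $\mathcal U$ via a complete assignment extending $h\circ\rho$. Every initial segment $\gamma\supseteq\sigma$ of this environment has $\mathcal U\models\gamma_\sigma[h\circ\rho]$, and hence $\Psi(\gamma)=\Psi(\sigma)$. It follows that $\Psi(\sigma)$ is correct in $\mathcal U$. Thus (a) implies (b), and (b) trivially implies (c).

Now let $F_0,F_1,\dots$ be as in (c), with $\psi_m$ correct throughout $\mathcal H[F_m,k_m]$. List all pairs $(m,\bar w)$, where $\bar w$ is a $k_m$-tuple of variables. Call such a pair *alive at* $\sigma$ if some $y\in F_m$ includes
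$$q(\sigma)=\{\varepsilon\in\mathrm{EX}_{k_m}\mid \textstyle\bigwedge\sigma\text{ logically implies }\varepsilon(\bar w)\}.$$
The scientist conjectures $\psi_m$ for the first pair that is alive, and $\varphi_0$ if there is none.

Consider an environment for $\mathcal U\in\mathcal H$ via $h$. Along it, $q(\sigma)$ increases to the set $q$ of all members of $\mathrm{EX}_{k_m}$ true of $h(\bar w)$. So a pair that dies stays dead. By compactness of $F_m$, the pair lives forever if and only if some $y\in F_m$ includes $q$. By (c), and because $h$ is onto, some pair lives forever. The scientist stabilizes on the first such pair $(m,\bar w)$. For this pair $\mathcal U\in\mathcal H[F_m,k_m]$, so $\psi_m$ is correct in $\mathcal U$. ■

### 3.2 Definition by cases

The *$n$-label* of a model $\mathcal U$ is $\lambda_n(\mathcal U)=\{i\le n\mid\varphi_i\text{ is correct in }\mathcal U\}$.

(7) LEMMA: If $\mathcal H$ has no common definition, then for every $n$ there are $\mathcal U_0,\mathcal U_1\in\mathcal H$, possibly equal, with disjoint $n$-labels.

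*Proof:* Suppose that any two $n$-labels of members of $\mathcal H$ intersect. In particular, none is empty. For an equivalence relation $\sim$ on $\{0,\dots,n\}$, let $\chi_\sim$ be the $C$-free sentence saying that $\varphi_i$ and $\varphi_j$ are coextensive exactly when $i\sim j$. Every model satisfies just one of these sentences.

For each $\chi_\sim$ true in a member of $\mathcal H$, choose such a member $\mathcal U$ and an index $i(\sim)\in\lambda_n(\mathcal U)$. Suppose $\mathcal U'\in\mathcal H$ also satisfies $\chi_\sim$, and take $j\in\lambda_n(\mathcal U)\cap\lambda_n(\mathcal U')$. Then $j\sim i(\sim)$, so $\varphi_{i(\sim)}$ is correct in $\mathcal U'$. Consequently the disjunction of the formulas $\chi_\sim\wedge\varphi_{i(\sim)}$ is a common definition for $\mathcal H$. ■

## 4 Countable witnesses to unsolvability

### 4.1 Mimics

Say that $\mathcal U$ *mimics* $\mathcal S$ if for each finite tuple $\bar a$ in $\mathcal S$, some tuple $\bar b$ in $\mathcal U$ satisfies all the universal formulas that $\bar a$ satisfies. For any fixed complete assignment $g$, this holds just in case $\mathcal U$ is a $k$-rival of $\tau(\mathcal S,g)$ for all $k$.

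(8) LEMMA:

(a) If $\mathcal S\in\mathcal H$ and the members of $\mathcal H$ that mimic $\mathcal S$ have no common definition, then $\mathcal H$ is unsolvable.

(b) Every finite unsolvable class has an unsolvable subclass with at most three members.

(c) If all countable subclasses of $\mathcal K$ are solvable, then $\{y\}$ is $\mathcal K$-safe for every $y\in E(\mathcal K)$.

*Proof:* For (a), no $\mathcal H$-safe set contains $\tau(\mathcal S,g)$, so Lemma (6) applies.

For (b), let $\mathcal H$ be finite and unsolvable. By Lemma (6) there is $y=\tau(\mathcal S,g)$ with $\mathcal S\in\mathcal H$ such that $\{y\}$ is not $\mathcal H$-safe. For large $k$, $\mathcal H[\{y\},k]$ consists exactly of the mimics of $\mathcal S$ in $\mathcal H$. So these have no common definition. Choose $n$ so large that any two of them having a common definition have one among $\varphi_0,\dots,\varphi_n$. Lemma (7) then yields mimics $\mathcal U_0,\mathcal U_1$ with no common definition. By (a), $\{\mathcal S,\mathcal U_0,\mathcal U_1\}$ is unsolvable.

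For (c), suppose that $\{y\}$ is not $\mathcal K$-safe, where $y=\tau(\mathcal S,g)$ and $\mathcal S\in\mathcal K$. For each $k,i$ choose a member of $\mathcal K[\{y\},k]$ in which $\varphi_i$ is incorrect. These models and $\mathcal S$ form a countable class $\mathcal H$. No $\mathcal H$-safe set contains $y$, so $\mathcal H$ is unsolvable. ■

### 4.2 Elementary classes

The role of $\exists\forall$ sentences in first-order inquiry is familiar from [16]. We combine it with Beth's theorem [7]: if no formula of $\mathcal L(x)$ is correct in all models of a theory, then the theory has two models with the same $C$-free reduct and different interpretations of $C$. By the Löwenheim–Skolem theorem, this holds with all models taken countable.

*Proof of Theorem (2)a:* Let $\mathcal K=\mathrm{MOD}(T)$ be unsolvable. For $\mathcal S\in\mathcal K$, let $T_{\mathcal S}$ consist of $T$ and the $\exists\forall$ sentences true in $\mathcal S$.

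Suppose first that every class $\mathrm{MOD}(T_{\mathcal S})$ has a common definition. The $\exists\forall$ sentences are closed under conjunction, up to equivalence. So by compactness there is for each $\mathcal S$ some $k$ and some $\varepsilon\in\mathrm{EX}_k$ such that $\theta=\exists v_0\dots v_{k-1}\neg\varepsilon$ is true in $\mathcal S$ and $\mathrm{MOD}(T\cup\{\theta\})$ has a common definition. The set $\{y\mid\varepsilon\notin y\}$ is then $\mathcal K$-safe, and it contains $\tau(\mathcal S,g)$ for suitable $g$. There are countably many such sets, so $\mathcal K$ is solvable by Lemma (6), a contradiction.

Hence, by Beth's theorem, some $T_{\mathcal S}$ has models $\mathcal U_0,\mathcal U_1$ with no common definition. For each tuple $\bar a$ of $\mathcal S$, the set of universal formulas true of $\bar a$ is finitely satisfiable in $\mathcal U_\ell$, because $\mathcal U_\ell\models T_{\mathcal S}$. There are countably many tuples. So $\mathcal U_\ell$ has a countable elementary extension $\mathcal U'_\ell$ realizing all these sets.

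The models $\mathcal U_0',\mathcal U_1'$ belong to $\mathcal K$, mimic $\mathcal S$, and have no common definition. By Lemma (8)a, $\{\mathcal S,\mathcal U'_0,\mathcal U'_1\}$ is unsolvable. ■

### 4.3 Examples

(9) EXAMPLE: Let $C$ be the only nonlogical symbol, and $\mathcal K$ the class of all models. No formula is correct in a two-element model in which $C$ is a singleton. So $\mu(\mathcal K)=1$.

(10) EXAMPLE: Let $M$ be the linear order $\mathbb Z+\mathbb Q+\mathbb Z$. Let $X_0$ be its first summand and $X_1$ the union of its first two summands. Let $\mathcal K$ be the elementary class of models elementarily equivalent to $(M,X_0)$ or to $(M,X_1)$. Then $\mu(\mathcal K)=2$.

*Proof:* $X_0$ is defined by "every $y\le x$ has an immediate successor," and $X_1$ by "some $y\ge x$ has no immediate successor." So each singleton subclass is solvable.

The two displayed models have no common definition, so by Lemma (8)a it suffices to show that $(M,X_1)$ mimics $(M,X_0)$. Given $\bar a$ in $(M,X_0)$, choose $\bar b$ in $(M,X_1)$ with the same atomic type. Let its entries in $C$ form a block of consecutive points of the first summand, and its other entries a block of consecutive points of the last. Neither $X_0$ nor its complement has an endpoint. Hence $\bar b\mapsto\bar a$ extends to an embedding into $(M,X_0)$ of any finite substructure of $(M,X_1)$ containing $\bar b$. So every existential formula true of $\bar b$ is true of $\bar a$. ■

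(11) EXAMPLE: Let $T$ say that $R_0$ and $R_1$ are disjoint, infinite, symmetric, irreflexive relations such that:

(a) each point has at most one neighbor in $R_0\cup R_1$, and at most one point has none;

(b) points with an $R_1$-neighbor are in $C$, and points with an $R_0$-neighbor are not.

Then $\mu(\mathrm{MOD}(T))=3$.

*Proof:* Up to isomorphism there are three models. The model $\mathcal S$ has no isolated point, $\mathcal U_0$ has one outside $C$, and $\mathcal U_1$ has one inside $C$.

The formula $\exists yR_1xy$ is correct in $\mathcal S$ and $\mathcal U_0$, and $\neg\exists yR_0xy$ is correct in $\mathcal S$ and $\mathcal U_1$. To solve $\{\mathcal U_0,\mathcal U_1\}$, find the first variable not yet seen to have a neighbor, and choose between the two formulas according to whether it has been reported to fall under $C$. So all pairs are solvable.

On the other hand, view $\mathcal S$ as a substructure of $\mathcal U_\ell$. Any finite substructure of $\mathcal U_\ell$ embeds in $\mathcal S$ by sending the isolated point to an end of an unused $R_\ell$-edge and fixing the rest. So $\mathcal U_0$ and $\mathcal U_1$ both mimic $\mathcal S$. They differ only in $C$, so Lemma (8)a applies. ■

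(12) EXAMPLE: The class consisting of the models $(\omega,<,\{i\})$ for $i\in\omega$, together with $(\omega+\omega,<,\{\omega\})$, is unsolvable by [15, Example (10)]. Each finite subclass is solved by counting the predecessors of the member of $C$, up to a fixed bound. So $\mu=\aleph_0$. A disjunction of Scott sentences axiomatizes the class, up to isomorphism.

## 5 Uncountable witnesses to unsolvability

### 5.1 Overview

Suppose that $\mathcal K$ is analytic and $\mu(\mathcal K)$ is uncountable. We show in turn that $\mu(\mathcal K)\ge\mathfrak b$, that $\mu(\mathcal K)\le\max(\mathfrak b,\mathfrak s)$, and that one of these inequalities is an equality. The following facts will be used.

(13) (a) $\mathfrak b$ is regular, and there is an unbounded sequence of length $\mathfrak b$ that increases under eventual domination. A subset of $\omega^\omega$ is bounded if and only if it is contained in a $\sigma$-compact set. (See [5].)

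(b) For any $\eta:\omega^{<\omega}\to\omega$, the set of $t\in\omega^\omega$ such that $t(j)\le\eta(t|j)$ for all but finitely many $j$ is bounded. Here $t|j$ is the initial segment of length $j$.

(c) Any set of fewer than $\mathfrak b$ points of an analytic set $A$ is contained in a $\sigma$-compact subset of $A$.

(d) Let $A,A'$ be disjoint subsets of a Polish space, with $A$ analytic. If no $F_\sigma$ set includes $A$ and misses $A'$, there is a Cantor set $P\subseteq A\cup A'$ such that $P\cap A'$ is countable and dense in $P$, and $P\cap A$ is homeomorphic to $\omega^\omega$.

The set in (b) consists of the branches of countably many finitely branching trees, so (b) follows from (a). For (c), write $A$ as a continuous image of $\omega^\omega$ and choose a preimage of each point. Fact (d) is the form of Hurewicz's theorem due to Kechris, Louveau and Woodin [12]; see [11, Theorem 21.22]. The connection between $\mathfrak b$ and $F_\sigma$ separation is classical (see the proof of Theorem 2 in [1]).

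### 5.2 The lower bound

(14) THEOREM: If $\mathcal K$ is analytic and all its countable subclasses are solvable, then so is every $\mathcal H\subseteq\mathcal K$ of size less than $\mathfrak b$.

*Proof:* Fix $k$ and $i$. The set
$$A=\{\tau_k(\mathcal U,h)\mid \mathcal U\in\mathcal K,\ \varphi_i\text{ is incorrect in }\mathcal U,\ h\text{ is a complete assignment}\}$$
is analytic. Each model contributes countably many points to it. By (13)c, the points contributed by members of $\mathcal H$ lie in a $\sigma$-compact set $A'\subseteq A$.

Let $V_{k,i}$ be the set of $y\in Y$ that include some member of $A'$. Since inclusion is a closed relation on the compact space $Y$, the set $V_{k,i}$ is $\sigma$-compact. Every closed set $F$ disjoint from $V_{k,i}$ is $\mathcal H$-safe, because $\varphi_i$ is correct throughout $\mathcal H[F,k]$.

Let $Z$ contain one point $\tau(\mathcal S,g)$ for each $\mathcal S\in\mathcal H$. Every point of $V_{k,i}$ has a $k$-rival in $\mathcal K$ in which $\varphi_i$ is incorrect. So by Lemma (8)c, each point of $Z$ lies outside some $V_{k,i}$. By (13)c again, $Z-V_{k,i}$ is covered by countably many compact subsets of $Y-V_{k,i}$. Thus $Z$ is covered by countably many $\mathcal H$-safe sets, and Lemma (6) applies. ■

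### 5.3 The upper bound

The next lemma produces points of an analytic set that approach prescribed targets at prescribed speeds. The pruning at the start of its proof is standard in theorems of Hurewicz type (compare [12, 19]).

(15) LEMMA: Let $E\subseteq Y$ be analytic, and let $\mathcal F$ be a family of closed sets, no countable subfamily of which covers $E$. Then there are a nonempty tree $W\subseteq\omega^{<\omega}$ and closed sets $P_s\notin\mathcal F$ for $s\in W$, with $P_{s'}\subseteq P_s$ whenever $s\subseteq s'$, such that the following holds.

Let any points $d(s,j,\ell)\in P_s$ be given, for $s\in W$, $j\in\omega$ and $\ell\in\{0,1\}$. Then to each $t\in\omega^\omega$ and $c\in2^\omega$ can be assigned a point $z(t,c)\in E$ and a chain $s_0\subseteq s_1\subseteq\cdots$ in $W$ with this property: for every unbounded $\mathcal B$ and all closed sets $F_0,F_1,\dots$, there are $t\in\mathcal B$ and an infinite $J\subseteq\omega$ such that

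(16) for all $c\in2^\omega$, $j\in J$ and $m\le j$, if $z(t,c)\in F_m$ then $d(s_j,j,c(j))\in F_m$, where $s_j$ is from the chain assigned to $t,c$.

*Proof:* Call a set *small* if countably many members of $\mathcal F$ cover it. Let $f$ map $\omega^\omega$ continuously onto $E$, and let $[s]$ be the set of infinite extensions of $s$. Remove from $\omega^\omega$ every $[s]$ whose image is small, and call the remaining closed set $N$. The part removed has small image, so $N$ is nonempty.

Let $W=\{s\mid[s]\cap N\neq\emptyset\}$. For $s\in W$, the image of $[s]$ is not small, and therefore neither is $A_s=f([s]\cap N)$. So the closure $P_s$ of $A_s$ is not in $\mathcal F$.

Given $s\in W$, $d\in P_s$ and $r\in\omega$, some point of $[s]\cap N$ is mapped into the open ball of radius $2^{-r}$ about $d$. By continuity, $A_{s'}$ lies in this ball for some $s'\in W$ properly extending $s$. Fix such an $s'$ and call it $\mathrm{next}(s,d,r)$.

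Now let the points $d(s,j,\ell)$ be given. For each $t$ and $c$, put
$$s_0=\emptyset,\qquad s_{j+1}=\mathrm{next}\bigl(s_j,\,d(s_j,j,c(j)),\,t(j)\bigr).$$
The union of this chain lies in $N$. Let $z(t,c)$ be its image under $f$. For every $j$, this point belongs to $A_{s_{j+1}}$, so its distance from $d(s_j,j,c(j))$ is less than $2^{-t(j)}$.

Finally, let $\mathcal B$ and the $F_m$ be given. The node $s_j$ depends only on $t|j$ and $c|j$. So for each $u\in\omega^j$, only finitely many points $d(s_j,j,c(j))$ arise as $c$ varies and $t$ ranges over $[u]$. Choose $\eta(u)$ so large that whenever one of these points lies outside some $F_m$ with $m\le j$, the ball of radius $2^{-\eta(u)}$ about it misses $F_m$. By (13)b there is $t\in\mathcal B$ for which $J=\{j\mid t(j)>\eta(t|j)\}$ is infinite. This $t$ and $J$ satisfy (16). ■

To apply the lemma we shall split the set $J$. The device of using first an unbounded family and then a splitting family comes from Kamburelis and Węglorz [10], who showed that $\max(\mathfrak b,\mathfrak s)$ is the least size of a block-splitting family.

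There is a difficulty, however. A splitting family chooses between two alternatives, whereas infinitely many formulas must be refuted. Lemma (7) lets two models refute any finite list of formulas between them. But which of the two refutes a given formula could vary from stage to stage. A lexicographic choice makes it eventually constant.

(17) THEOREM: If $\mathcal K$ is analytic and unsolvable, then $\mu(\mathcal K)\le\max(\mathfrak b,\mathfrak s)$.

*Proof:* By Lemma (6), we may apply Lemma (15) to $E(\mathcal K)$ and the family of $\mathcal K$-safe sets. For $s\in W$ and $n\in\omega$, let $\Omega(s,n)$ be the set of words $w\in\{0,1\}^{n+1}$ for which there are $\mathcal U_0,\mathcal U_1\in\mathcal K[P_s,n]$ such that
$$\varphi_i\text{ is incorrect in }\mathcal U_{w(i)}\quad\text{for every }i\le n.$$
Since $P_s$ is not $\mathcal K$-safe, $\Omega(s,n)$ is nonempty by Lemma (7). Let $w(s,n)$ be its lexicographically least member, with witnesses $\mathcal U(s,n,0)$ and $\mathcal U(s,n,1)$. Choose $d(s,n,\ell)\in P_s$ having $\mathcal U(s,n,\ell)$ as an $n$-rival. Lemma (15) now supplies points $z(t,c)$.

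Fix an unbounded $\mathcal B$ of size $\mathfrak b$ and a splitting $\mathcal C$ of size $\mathfrak s$. Let $\mathcal H$ consist of all the models $\mathcal U(s,n,\ell)$ together with, for each $t\in\mathcal B$ and $c\in\mathcal C$, one model $\mathcal S\in\mathcal K$ such that $z(t,c)\in E(\{\mathcal S\})$. Then $\mathcal H$ has at most $\max(\mathfrak b,\mathfrak s)$ members.

Suppose that $\mathcal H$ is solvable. By Lemma (6), $E(\mathcal H)$ is covered by closed sets $F_0,F_1,\dots$, with $\varphi_{i_m}$ correct throughout $\mathcal H[F_m,k_m]$. Take $t$ and $J$ as in (16). Choose $c\in\mathcal C$ taking both values infinitely often on $J$, and choose $m$ with $z(t,c)\in F_m$. Let $s_0\subseteq s_1\subseteq\cdots$ be the chain assigned to $t,c$, and write $w_j$ for $w(s_j,j)$.

Since $\mathcal K[P_{s_{j+1}},j+1]\subseteq\mathcal K[P_{s_j},j]$, the first $j+1$ letters of $w_{j+1}$ form a member of $\Omega(s_j,j)$. This word is therefore lexicographically at least $w_j$. It follows that for $j\ge i_m$, the words formed by the first $i_m+1$ letters of $w_j$ are lexicographically nondecreasing. So they are eventually constant. Let $\ell$ be the eventual value of $w_j(i_m)$.

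Choose $j\in J$ with $j\ge m,k_m,i_m$ and $w_j(i_m)=\ell=c(j)$. By (16), $d(s_j,j,\ell)\in F_m$. Hence
$$\mathcal U(s_j,j,\ell)\in\mathcal H[F_m,j]\subseteq\mathcal H[F_m,k_m].$$
But $\varphi_{i_m}$ is incorrect in this model, since $w_j(i_m)=\ell$. This is a contradiction. ■

### 5.4 No intermediate values

Fix an analytic class $\mathcal K$. For closed $F\subseteq Y$, $n\in\omega$ and $I\subseteq\{0,\dots,n\}$, put
$$D(F,n,I)=\{y\in F\mid y\text{ has an $n$-rival }\mathcal U\in\mathcal K\text{ with }\lambda_n(\mathcal U)=I\}.$$
This set is analytic. The following notion decides between the two uncountable values.

(18) DEFINITION: A closed set $F$ is *tame* just in case there is $n$ such that for all disjoint $I,I'\subseteq\{0,\dots,n\}$, the sets $D(F,n,I)$ and $D(F,n,I')$ are contained in disjoint $F_\sigma$ subsets of $Y$.

The pair $I=I'=\emptyset$ is allowed, and it requires $D(F,n,\emptyset)$ to be empty.

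(19) LEMMA: If $F$ is tame, then every $Z\subseteq F$ of size less than $\mathfrak s$ is covered by countably many $\mathcal K$-safe sets.

*Proof:* Let $n$ witness tameness, and consider one disjoint pair $I,I'$. Write the corresponding disjoint $F_\sigma$ sets as increasing unions of compact sets, $V=\bigcup_jV_j$ and $V'=\bigcup_jV'_j$. Choose a clopen set $O_j$ that includes $V_j$ and misses $V_j'$.

Since $Z$ has size less than $\mathfrak s$, there is an infinite $J$ such that for each $z\in Z$, the truth value of $z\in O_j$ is eventually constant along $J$. So $Z$ is covered by the closed sets
$$\bigcap_{j\in J,\ j\ge m}O_j\qquad\text{and}\qquad\bigcap_{j\in J,\ j\ge m}(Y-O_j)\qquad(m\in\omega).$$
Those of the first kind miss $V'$, and those of the second kind miss $V$.

Do this for each of the finitely many disjoint pairs. Then intersect $F$, in all possible ways, with one set from each of the resulting covers. We obtain countably many closed sets $F'\subseteq F$ covering $Z$. Each $F'$ misses one of $D(F,n,I)$ and $D(F,n,I')$ whenever $I$ and $I'$ are disjoint. So any two $n$-labels of members of $\mathcal K[F',n]$ intersect. By Lemma (7), $F'$ is $\mathcal K$-safe. ■

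(20) LEMMA: Suppose that analytic sets $A,A'\subseteq Y$ are not contained in disjoint $F_\sigma$ sets. Then, after interchanging them if necessary, there are a countable $Q\subseteq A'$ and points $a_\alpha\in A$ for $\alpha<\mathfrak b$ such that every closed set disjoint from $Q$ omits $a_\alpha$ for all sufficiently large $\alpha$.

*Proof:* If some $a$ lies in both sets, take $Q=\{a\}$ and $a_\alpha=a$. So assume the sets are disjoint.

Suppose each were contained in an $F_\sigma$ set missing the other. Any two $F_\sigma$ sets have disjoint $F_\sigma$ subsets with the same union [11, Theorem 22.16]. These subsets would contain $A$ and $A'$ respectively, contrary to hypothesis. So we may assume that no $F_\sigma$ set includes $A$ and misses $A'$.

Take $P$ from (13)d, and let $Q=P\cap A'$. Identify $P\cap A$ with $\omega^\omega$, and let the $a_\alpha$ form an increasing unbounded sequence. A closed set disjoint from $Q$ meets $P$ in a compact subset of $P\cap A$, hence in a bounded set. Every cofinal subsequence of the $a_\alpha$ is unbounded, and the conclusion follows. ■

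(21) THEOREM: If $E(\mathcal K)$ is not covered by countably many tame sets, then $\mathcal K$ has an unsolvable subclass of size at most $\mathfrak b$.

*Proof:* Apply Lemma (15) to $E(\mathcal K)$ and the family of tame sets. No $P_s$ is tame. So for each $s\in W$ and $n\in\omega$, Lemma (20) provides disjoint labels $I(s,n)$ and $I'(s,n)$, along with points and a countable set
$$a_\alpha(s,n)\in D(P_s,n,I(s,n))\quad(\alpha<\mathfrak b),\qquad Q(s,n)\subseteq D(P_s,n,I'(s,n)),$$
having the property stated there.

For each $\alpha$, use the targets $d(s,j,\ell)=a_\alpha(s,j)$ in Lemma (15). Write $z_\alpha(t)$ for the resulting point $z(t,c)$ with $c$ constantly zero. Fix an unbounded $\mathcal B$ of size $\mathfrak b$. Form $\mathcal H\subseteq\mathcal K$ by choosing:

(a) for each $a_\alpha(s,n)$, an $n$-rival with $n$-label $I(s,n)$;

(b) for each point of each $Q(s,n)$, an $n$-rival with $n$-label $I'(s,n)$;

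(c) for each $\alpha<\mathfrak b$ and $t\in\mathcal B$, a model $\mathcal S$ with $z_\alpha(t)\in E(\{\mathcal S\})$.

Then $\mathcal H$ has at most $\mathfrak b$ members. Suppose that it is solvable, and cover $E(\mathcal H)$ by closed sets $F_m$ with $\varphi_{i_m}$ correct throughout $\mathcal H[F_m,k_m]$.

Consider any $m$, any $s\in W$, and any $n\ge k_m,i_m$. The index $i_m$ is missing from at least one of the two labels. If it is missing from $I(s,n)$, then by (a) no $a_\alpha(s,n)$ lies in $F_m$. If it is missing from $I'(s,n)$, then by (b) $F_m$ is disjoint from $Q(s,n)$. In either case $a_\alpha(s,n)\notin F_m$ for all sufficiently large $\alpha$. There are countably many triples $(m,s,n)$, and $\mathfrak b$ is regular and uncountable. So a single $\alpha$ serves for all of them.

For this $\alpha$, take $t\in\mathcal B$ and $J$ as in (16). By (c), $z_\alpha(t)\in F_m$ for some $m$. For $j\in J$ with $j\ge m,k_m,i_m$, (16) gives $a_\alpha(s_j,j)\in F_m$. This contradicts the choice of $\alpha$. ■

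*Proof of Theorem (2)b:* If $\mu(\mathcal K)$ is countable, it is $1$, $2$, $3$ or $\aleph_0$ by Lemma (8)b. Otherwise Theorems (14) and (17) give $\mathfrak b\le\mu(\mathcal K)\le\max(\mathfrak b,\mathfrak s)$.

If $E(\mathcal K)$ is not covered by countably many tame sets, then $\mu(\mathcal K)=\mathfrak b$ by Theorem (21). Suppose it is so covered, and let $\mathcal H\subseteq\mathcal K$ have size less than $\mathfrak s$. Choose one point $\tau(\mathcal S,g)$ for each $\mathcal S\in\mathcal H$. By Lemma (19), these points are covered by countably many $\mathcal K$-safe sets. So $\mathcal H$ is solvable by Lemma (6). Hence $\mu(\mathcal K)\ge\mathfrak s$, and $\mu(\mathcal K)=\max(\mathfrak b,\mathfrak s)$. ■

### 5.5 Examples

In this subsection the vocabulary consists of symbols for zero and successor and finitely many relation symbols, including $C$. An *$\omega$-model* has domain $\omega$ and the standard zero and successor. We display only its relations. The $\omega$-models form a Cantor space, in which a basic neighborhood fixes the relations on the numbers below some bound. The two classes defined below are $\mathcal L_{\omega_1\omega}$-axiomatizable once they are closed under isomorphism.

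(22) LEMMA: A class $\mathcal H$ of $\omega$-models is solvable if and only if it is covered by countably many closed sets $F$ such that $\mathcal H\cap F$ has a common definition.

*Proof:* Give each $\omega$-model a canonical environment by assigning $n$ to $v_n$ and deciding the atomic formulas in a fixed order. Each initial segment of this environment is a locally constant function of the model. So for any scientist, the set of models in whose canonical environment it conjectures $\varphi_i$ from stage $n$ onward is closed. If the scientist solves $\mathcal H$, these sets form a cover of the required kind.

Conversely, given a cover $F_0,F_1,\dots$, conjecture the definition attached to the first $F_m$ that contains a model of all the variable-free data seen so far. A closed set that omits the true model is excluded by finitely many such data. So the conjectures stabilize on the definition attached to the first $F_m$ containing the true model. ■

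In particular, a countable class of $\omega$-models is solvable provided each member has a correct formula.

Write $\mathrm{dom}(r)$ for the first projection of a binary relation $r$. The next class results from deleting the constant $a$ from the class $\mathcal K_0$ of [15, Definition (17)].

(23) EXAMPLE: Let $\mathcal K_1$ consist of the $\omega$-models $(r,X)$ such that $X=\mathrm{dom}(r)$ or $X$ is finite. Then $\mu(\mathcal K_1)=\mathfrak b$.

*Proof:* Every member has a correct formula, so countable subclasses are solvable. By Theorem (14), it suffices to find an unsolvable subclass of size at most $\mathfrak b$.

For $u\in\omega^{<\omega}$ we define a number $a(u)$, a finite relation $r(u)$, and a finite set $X(u)$. Begin with $a(\emptyset)=0$ and $r(\emptyset)=\emptyset$. For $u$ of length $j$, let $X(u)$ consist of those numbers $a(u)+i$, with $i\le j$, that fail to satisfy $\varphi_i$ when the binary relation is $r(u)$. For each one-term extension $u'=u^\frown m$, put
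$$a(u')=a(u)+j+1+m,\qquad r(u')=r(u)\cup\bigl(X(u)\times\{a(u')\}\bigr).$$
Let $\mathcal U_u=(r(u),\ \mathrm{dom}(r(u))\cup X(u))$. All members of $\mathrm{dom}(r(u))$ are below $a(u)$. So for each $i\le j$, the formula $\varphi_i$ is incorrect in $\mathcal U_u$, at the point $a(u)+i$.

For $t\in\omega^\omega$, let $\mathcal S_t=(r,\mathrm{dom}(r))$, where $r=\bigcup_jr(t|j)$. The models $\mathcal S_t$ and $\mathcal U_{t|j}$ agree below $a(t|(j+1))$, which exceeds $t(j)$. For $\mathcal B\subseteq\omega^\omega$, let $\mathcal H(\mathcal B)\subseteq\mathcal K_1$ consist of all the $\mathcal U_u$ and the $\mathcal S_t$ with $t\in\mathcal B$. We show that $\mathcal H(\mathcal B)$ is solvable just in case $\mathcal B$ is bounded.

Suppose $F$ is closed and $\varphi_i$ is correct throughout $\mathcal H(\mathcal B)\cap F$. If $u$ has length at least $i$, then $\mathcal U_u\notin F$. So there is $\eta(u)$ such that no model agreeing with $\mathcal U_u$ below $\eta(u)$ lies in $F$. Hence $\mathcal S_t\in F$ implies $t(j)\le\eta(t|j)$ for all $j\ge i$. By (13)b and Lemma (22), solvability of $\mathcal H(\mathcal B)$ makes $\mathcal B$ a countable union of bounded sets, and therefore bounded.

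Conversely, $t\mapsto\mathcal S_t$ is continuous. If $\mathcal B$ is bounded, its models thus lie in countably many compact sets throughout which $\exists yRxy$ is correct. Adding the singletons $\{\mathcal U_u\}$ gives a cover as in Lemma (22). ■

The last example resembles Example (11), except that every individual now has a permanent name. It is the class of $\omega$-models of a single first-order sentence.

(24) EXAMPLE: Let $\mathcal K_2$ consist of the $\omega$-models $(r_0,r_1,X)$ such that:

(a) $\mathrm{dom}(r_1)\subseteq X$ and $\mathrm{dom}(r_0)\cap X=\emptyset$;

(b) at most one number, called the *exception*, lies in neither domain.

Then $\mu(\mathcal K_2)=\max(\mathfrak b,\mathfrak s)$.

*Proof:* We first show that $\mathcal K_2$ is unsolvable. Its members without an exception form a nonempty $G_\delta$ set $G$. Suppose there were a cover as in Lemma (22). By the Baire category theorem, one of its members $F$ contains every model in $G$ that agrees with a certain $\mathcal S\in G$ below a certain number $N$.

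Delete from the relations $r_0,r_1$ of $\mathcal S$ all pairs with first coordinate $N$. Obtain $\mathcal U_1$ by putting $N$ in $X$, and $\mathcal U_0$ by leaving it out. Both models belong to $\mathcal K_2$. Adding the pair $(N,m)$ to the relation $r_\ell$ of $\mathcal U_\ell$ gives a member of $F$, and these models converge to $\mathcal U_\ell$ as $m$ increases. So $\mathcal U_0,\mathcal U_1\in F$. But they differ only in $X$, so they have no common definition, a contradiction.

In a member of $\mathcal K_2$, the formula $\exists yR_1xy$ is correct unless there is an exception inside $X$. The formula $\neg\exists yR_0xy$ is correct unless there is an exception outside $X$. So countable subclasses are solvable, and Theorems (14) and (17) give $\mathfrak b\le\mu(\mathcal K_2)\le\max(\mathfrak b,\mathfrak s)$.

It remains to solve any $\mathcal H\subseteq\mathcal K_2$ of size less than $\mathfrak s$. For an $\omega$-model, let $n_j$ be the least $n<j$ such that no pair $(n,m)$ with $m<j$ belongs to $r_0\cup r_1$, and let $n_j=j$ if there is none. If a member of $\mathcal K_2$ has an exception, then $n_j$ equals it for all large $j$. The set $O_j$ of models with $n_j\in X$ is clopen.

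As in Lemma (19), there is an infinite $J$ such that $\mathcal H$ is covered by the closed sets
$$\bigcap_{j\in J,\ j\ge m}O_j\qquad\text{and}\qquad\bigcap_{j\in J,\ j\ge m}O_j^{\,c}\qquad(m\in\omega).$$
The formula $\neg\exists yR_0xy$ is correct in every member of $\mathcal K_2$ lying in a set of the first kind, and $\exists yR_1xy$ in every member lying in a set of the second kind. So $\mathcal H$ is solvable by Lemma (22). ■

Examples (9)–(12), (23) and (24) establish Theorem (2)c.

### 5.6 Questions with a single answer

The proof also applies to the paradigm of [14], in which the possible worlds are partitioned in advance and the scientist must stabilize on the cell containing the true one.

(25) COROLLARY: Let $\mathcal K$ be partitioned into countably many analytic classes $\mathcal P_i$, each closed under isomorphism. If no scientist identifies the true cell in the limit throughout $\mathcal K$, then the least size of a subclass on which no scientist does so is $2$, $\aleph_0$ or $\mathfrak b$.

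*Proof:* Read "$\varphi_i$ is correct in $\mathcal U$" as "$\mathcal U\in\mathcal P_i$." Lemma (5) depends only on convergence. Lemma (7) is immediate, since models in different cells have disjoint labels. The proofs of Lemmas (6) and (8) and of Theorems (14) and (21) then apply unchanged.

Singletons are solvable. In a finite unsolvable class some $\mathcal S$ has mimics in two cells, and hence a mimic outside its own cell. By Lemma (8)a these two models are unsolvable. So the only finite value is $2$.

By Theorems (14) and (21), it now suffices to show that $\mathcal K$ is solvable if countably many tame sets cover $E(\mathcal K)$. Let $F$ be tame, as witnessed by $n$. Then $D(F,n,\emptyset)$ is empty. Taking finite intersections, we may enclose the sets $D(F,n,\{i\})$, $i\le n$, in pairwise disjoint $F_\sigma$ sets $V^i$. These cover $E(\mathcal K)\cap F$, since $\mathcal S$ is an $n$-rival of $\tau(\mathcal S,g)$. Every closed subset of $F\cap V^i$ is $\mathcal K$-safe, since all its $n$-rivals in $\mathcal K$ lie in $\mathcal P_i$. So Lemma (6) applies. ■

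## 6 Concluding remarks

Theorem (2)a gives a complete method for proving that a first-order background theory makes discovery impossible. One exhibits a model together with two mimics that share no definition. Theorem (2)b shows what replaces this method when the background theory can also say, for example, that every individual has a name.

Some restriction on the class is needed for (2)b to be provable in ZFC. If $\mathcal B$ is an increasing unbounded sequence of regular length $\kappa$, the proof of Example (23) shows that $\mu(\mathcal H(\mathcal B))=\kappa$. Start from a universe with $\mathfrak b=\aleph_2$, take such a sequence of length $\aleph_2$, and add $\aleph_1$ Cohen reals. By standard properties of Cohen forcing, the sequence remains unbounded while $\mathfrak b$ and $\mathfrak s$ both become $\aleph_1$. The resulting class has $\mu=\aleph_2$, which is not on the list.

We used definition by cases both to prove the upper bound and to exclude intermediate values. We do not know what happens without it, or just beyond the analytic classes.

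(26) OPEN QUESTION:

(a) Which values occur if the analytic classes $\mathcal P_i$ of Corollary (25) may overlap arbitrarily, and the scientist may stabilize on any one that contains the true model?

(b) Does Theorem (2)b extend to all projective classes under projective determinacy?
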